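\documentclass[peerreview,a4paper,12pt]{IEEEtran}

\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newtheorem{mythe}{Theorem}
\newtheorem{myrem}{Remark}

\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\RM}{RM}

\begin{document}

\sloppy

\title{Low Complexity Error Detection with Generalized Polar Codes: Distance Certificates and the Successive Cancellation Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Nasser showed that above the zero-undetected-error capacity $I_0(W)$, successive cancellation (SC) decoding of a generalized polar (GP) code with erasure thresholds has undetected error probability at least $2^{-N^{1/2+o(1)}}$, unless it almost always erases. We show that decoders of the same complexity can do much better. Let $W$ be a binary memoryless symmetric channel with a finite output alphabet and capacity $0<I(W)<1$. If $I_0(W)>0$, then at every rate below $I(W)$ we construct a GP code, with no outer code, and an $O(N\log N)$ decoder with precomputed tables, whose undetected error probability is at most $2^{-N^{1-o(1)}}$. Its erasure probability matches the best SC error probability up to the second-order term of the double exponent. The main tool is a sublinear-time test which certifies that a random shortening of the code has distance $N^{1-o(1)}$. We also determine, to second order, the rate-dependent trade-off between the two error probabilities under erasure thresholds, which Nasser left open. No erasure rule based only on the SC likelihood ratios improves this trade-off.
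\end{abstract}

\section{Introduction}

Ar{\i}kan's polar codes \cite{Arikan} reach the capacity $I(W)$ of a binary memoryless symmetric (BMS) channel $W$ with $O(N\log N)$ operations, where $N=2^n$ is the blocklength. Their error probability under successive cancellation (SC) decoding is $2^{-N^{1/2+o(1)}}$ \cite{ArikanTelatar}. Hassani et al. \cite{HasUrb} found its dependence on the rate $R$: it is $\xi_n\big(Q^{-1}(R/I(W))+o(1)\big)$, where $Q$ is the Gaussian tail function and
$$\xi_n(a):=2^{-2^{\nu_n(a)}},\qquad \nu_n(a):=\frac{n+a\sqrt n}{2}.$$

A receiver that may refuse to decode can lower its undetected error probability $p_{ue}$ by accepting an erasure probability $p_{er}$ \cite{Forney}. Nasser \cite{Nasser} studied this exchange for generalized polar (GP) codes, which use the polar transform with an arbitrary information set. His decoder runs SC decoding and erases when a likelihood ratio falls below a threshold. It attains $p_{ue}=0$ at all rates below $I_0(W)$, the probability that an output of $W$ determines the input. At higher rates it has $p_{ue}\geq 2^{-N^{1/2+o(1)}}$ unless $p_{er}\to1$. He left open the dependence of the trade-off on the rate.

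It is well known that faster decay is possible outside the class of GP codes, with larger kernels \cite{Korada}, outer Reed-Solomon codes \cite{Mahdavifar}, or a long outer checksum. Recent work on error detection for polar codes concerns short blocklengths, and uses outer checks or approximations of Forney's rule \cite{Sauter,Yuan}. We know of no polynomial-time decoder that passes the square-root exponent for GP codes above $I_0(W)$.

Our main result (Theorem \ref{mainThe}) is such a decoder, for channels with $I_0(W)>0$. At every rate below $I(W)$ it attains $p_{ue}\leq2^{-N^{1-o(1)}}$ with $O(N\log N)$ operations, and $p_{er}\leq\xi_n(a)$ for any prescribed $a<Q^{-1}(R/I(W))$. The decoder hides a few of the noiseless outputs from the SC decoder and uses them to check its answer. This check is strong if the code, shortened at the remaining noiseless positions, has large distance. Known weight bounds for Reed-Muller codes \cite{KLP,ASW,SS} imply that the distance is usually large (see \cite{Chen} for random shortening of general codes). But the exceptions have probability at least $2^{-N^{1/2+o(1)}}$, so the receiver has to recognize them, and there are too many light codewords to enumerate. We show that after $N/n$ further bits are frozen, the distance can be certified in time $o(N)$.

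Our second result (Theorem \ref{scThe}) answers Nasser's question. For $a\leq b$, the supremum of the rates at which threshold decoders attain $p_{er}\leq\xi_n(a)$ and $p_{ue}\leq\xi_n(b)$ is
\begin{equation}
R^*(a,b):=I_0(W)\,Q(a)+\big(I(W)-I_0(W)\big)\,Q(b).
\label{eqRegion}
\end{equation}
The converse holds for every erasure rule that sees only the $N$ likelihood ratios of the SC decoder.

\section{Preliminaries}

\subsection{Notations and erasure schemes}

Logarithms are in base 2. We index the $N$ coordinates by $z\in\mathbb{F}_2^n$, and identify a binary word with the multilinear polynomial whose table of values it is. $\RM(j,r)$ is the space of polynomials of degree at most $r$ in $j$ variables, and is $\{0\}$ if $r<0$. Its nonzero words have weight at least $2^{j-r}$. A \emph{$p$-random set} contains each coordinate independently with probability $p$.

Messages are uniformly distributed. A decoder either outputs a message or erases. We write $p_{er}$ for the probability that it erases and $p_{ue}$ for the probability that it outputs a wrong message. As in \cite{Arikan}, complexity counts arithmetic operations and memory accesses.

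\subsection{BMS channels}

Throughout, $W$ is a fixed BMS channel with a finite output alphabet and $0<I(W)<1$. Following \cite{Nasser}, we write it as $W=\sum_i p_i\cdot\BSC(\epsilon_i)$ with $p_i>0$ and $0\leq\epsilon_i\leq\frac12$. An output $y=(i,v)$ consists of the component that was used and the received bit. We put $y\oplus x=(i,v\oplus x)$, and we also write $W(y|x)$ for the product channel.

An output is \emph{noiseless} if $\epsilon_i=0$ and \emph{noisy} otherwise. The probability of a noiseless output is $I_0(W)$, which is denoted by $I_0^{\mathrm{GP}}(W)$ in \cite{Nasser}. Let $\delta$ be the smallest positive $\epsilon_i$. Then
\begin{equation}
W(y|x\oplus1)\geq\delta\, W(y|x)\quad\text{for every noisy }y\text{ and every }x.
\label{eqDelta}
\end{equation}
The Bhattacharyya parameter satisfies $0<Z(W)<1$ and $Z(W)\leq1-I_0(W)$.

\subsection{GP codes and polarization}

For $s\in\{-,+\}^n$, let $W^s=((W^{s_1})^{s_2}\cdots)^{s_n}$ be the synthetic channel and let $|s|$ be the number of plus signs. With a suitable labelling of the coordinates, the generator of the polar transform that belongs to $W^s$ is the monomial
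$$g_s(z)=\prod_{j:\,s_j=-}z_j .$$
It has degree $n-|s|$ and weight $2^{|s|}$.

\begin{mydef}
A \emph{GP code} with information set $\mathcal{I}\subset\{-,+\}^n$ consists of the words $\sum_s u_sg_s$, where the bits $u_s$ with $s\notin\mathcal I$ are frozen to fixed values. Its rate is $|\mathcal I|/N$.
\end{mydef}

Our constructions freeze to zero. We use the following facts from \cite[Eqs. (1), (4), (10) and Theorem 3]{HasUrb}. The block error probability $P_{\mathrm{SC}}$ of the SC decoder satisfies
\begin{equation}
\max_{s\in\mathcal I}\tfrac14 Z(W^s)^2\leq P_{\mathrm{SC}}\leq\sum_{s\in\mathcal I}Z(W^s).
\label{eqSC}
\end{equation}
For every $s$,
\begin{equation}
Z(W^s)\geq Z(W)^{2^{|s|}}.
\label{eqZ}
\end{equation}
For every real $a$,
\begin{equation}
\lim_{n\to\infty}\frac1N\big|\{s:\ Z(W^s)\leq\xi_n(a)\}\big|=I(W)\,Q(a).
\label{eqRate}
\end{equation}

\subsection{Decoders based on likelihood ratios}

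Run the SC decoder, breaking ties by fair coins. Let $\hat u_s$ be the value that it assigns to bit $s$, frozen or not. Let $\ell_s$ be the log-likelihood ratio (LLR) of $W^s$ in favor of $\hat u_s$, given the output and the earlier values. Ratios of the form $0/0$ arise only after a wrong decision, and any convention may be used for them.

\begin{mydef}
An \emph{LLR-based decoder} outputs the SC estimate with probability $\psi\big((\ell_s)_{s\in\{-,+\}^n}\big)$ and erases otherwise, where $\psi$ is an arbitrary function with values in $[0,1]$.
\end{mydef}

The \emph{SC decoders with erasure} (SCE) of \cite{Nasser} are the special case that accepts when $\ell_s\geq T_s$ for all $s\in\mathcal I$, for given thresholds $T_s\in[0,\infty]$. Tests on the SC path metric are also LLR-based, and so is the test of \cite{Yuan} with list size one.

\section{Erasure schemes using distance certificates}

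\begin{mythe}
\label{mainThe}
Let $W$ be a finite-output BMS channel with $0<I_0(W)<1$. Let $0<R<I(W)$ and $a<Q^{-1}(R/I(W))$. For every $n$ large enough, there are a GP code of blocklength $N=2^n$ and rate at least $R$, and a deterministic decoder, such that
$$p_{er}\leq\xi_n(a)\qquad\text{and}\qquad p_{ue}\leq 2^{-N^{1-9/\sqrt[3]{\log n}}}.$$
The decoder uses $O(N\log N)$ operations and $O(N)$ bits of precomputed tables.
\end{mythe}

We first build the distance certificate (Proposition \ref{propCert}) and then the decoder. We will need to count light polynomials. Bounds of the following kind are due to Kaufman, Lovett and Porat \cite{KLP}, Abbe, Shpilka and Wigderson \cite{ASW}, and Sberlo and Shpilka \cite{SS}. We give a short proof of the form that we use.

\begin{mylem}
\label{lemCount}
Let $0<\gamma\leq\frac14$ and $w\leq2^{(1-3\gamma)j}$. The logarithm of the number of polynomials in $j$ variables with degree at most $(\frac12+\gamma)j$ and weight $w$ is at most $3j^2\,2^{-\gamma^2j/2}\,w$.
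\end{mylem}
\begin{proof}
Let $\lambda=2^{2\gamma}$ and $\kappa=\log(1+\lambda)>1$. We claim that for every integer $d$, every coset of $\RM(j,j-d)$ has at most $2^{j^2B}$ words of weight $w$, where $B=\lambda^{-d}(2w)^\kappa$ and $w\geq0$ is arbitrary.

We use induction on $j$. If $j=0$, $w=0$ or $2w<2^d$, there is at most one such word. Otherwise $B\geq1$. Split a word into two halves according to the last variable. There are at most $2^j$ ways to distribute the weight between the halves. Fix one, with weights $w_0\leq w_1$. The lighter half lies in a fixed coset of $\RM(j-1,(j-1)-(d-1))$. Given this half, the other lies in a fixed coset of $\RM(j-1,(j-1)-d)$. Moreover,
$$\lambda w_0^\kappa+w_1^\kappa\leq(w_0+w_1)^\kappa,$$
because $(w_0+w_1)^\kappa-w_1^\kappa$ is nondecreasing in $w_1$ and equals $\lambda w_0^\kappa$ at $w_1=w_0$. The logarithm of the number of words is therefore at most $j+(j-1)^2B\leq j^2B$, which proves the claim.

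In the lemma we have $d\geq(\frac12-\gamma)j$, $2^\kappa\leq3$ and $\kappa-1=\gamma+\log\cosh(\gamma\ln2)\leq\gamma+\gamma^2/2$. Hence
$$B\leq 3w\cdot2^{-2\gamma(\frac12-\gamma)j+(1-3\gamma)(\gamma+\gamma^2/2)j}\leq3w\,2^{-\gamma^2j/2}.$$
\end{proof}

For the rest of this section, $n$ is large and
$$k=\lfloor\tfrac13\log n\rfloor,\quad \gamma=k^{-1/3},\quad \tau=\lceil2\log n\rceil,\quad m=k\tau,\quad M=2^m,\quad \sigma=2^{-n^{2/5}}.$$
Let $h=\lfloor n/m\rfloor$. We split the first $hm$ variables into $h$ \emph{windows} of $m$ variables, and each window into $\tau$ \emph{groups} of $k$ variables.

A \emph{section} is a subcube of $\mathbb F_2^n$ in which some groups of one window are free and all other variables are fixed. It is \emph{large} if at least $\gamma\tau$ groups are free, and it is a \emph{line} if all $\tau$ groups are free. The lines of one window partition $\mathbb F_2^n$ into sets of size $M$.

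\begin{mydef}
A monomial is \emph{balanced} if, for every set $J$ of at least $\gamma\tau$ groups of one window, it contains at most $(\frac12+\gamma)k|J|$ variables of these groups. We write $C_{n,d}$ for the span of the balanced monomials of degree at most $n-d$.
\end{mydef}

\begin{mylem}
\label{lemBalanced}
At most $N/n$ monomials are not balanced.
\end{mylem}
\begin{proof}
By Hoeffding's inequality, a uniformly random monomial violates the condition for a given $J$ with probability at most $e^{-2\gamma^2k|J|}\leq e^{-2\tau}$. There are at most $n2^\tau$ sets $J$, and $n2^\tau e^{-2\tau}\leq n2^{-\tau}\leq1/n$.
\end{proof}

The next definition is the heart of the certificate. It searches only for polynomials that are supported in small product sets. There are few such sets, and each of them can be handled by linear algebra. Lemma \ref{lemLine} shows that this restricted search is enough to exclude all light words on a line.

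\begin{mydef}
Let $P\subset\mathbb F_2^n$ and $q=2^{(1-3\gamma)k}$. A line \emph{fails for $P$} if it contains a large section, with set of free groups $J$, on which there is a nonzero polynomial $g$ such that:
\begin{itemize}
\item $g$ has degree at most $(\frac12+\gamma)k|J|$.
\item $g$ vanishes at the points of $P$ in the section.
\item $g$ is supported in a product $\prod_{j\in J}A_j$, where $A_j\subset\mathbb F_2^k$ and $|A_j|\leq q$.
\end{itemize}
A line is \emph{light for a word $f$} if the restriction of $f$ to it is nonzero and has weight less than $M^{1-4\gamma}$.
\end{mydef}

\begin{mylem}
\label{lemLine}
Fix $0<p<1$. For $n$ large enough:
\begin{enumerate}
\item[(i)] Whether a given line fails for $P$ can be decided with at most $1/\sigma$ operations.
\item[(ii)] If $f\in C_{n,d}$ vanishes on $P$, then every line that is light for $f$ fails for $P$.
\item[(iii)] If $P$ is $p$-random, a given line fails with probability at most $\frac1{2N}$.
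\end{enumerate}
\end{mylem}
\begin{proof}
(i) For each group we choose either a fixed value or a set $A_j$. There are at most $(2^k+2^{2^k})^\tau=2^{O(n^{1/3}\log n)}$ choices. For each choice, the conditions on $g$ form a homogeneous linear system with at most $M$ equations and $M$ unknowns. Solving it takes $M^{O(1)}=2^{O(\log^2n)}$ operations.

(ii) Consider a line that does not fail. We show by induction on $i$ that if $f$ is nonzero on a section of this line with $i$ free groups, then its weight on that section is at least $q^{i-\gamma\tau}$. This is trivial for $i<\gamma\tau$. Let $i\geq\gamma\tau$, and let $g$ be the restriction of $f$ to the section. Since the monomials of $f$ are balanced, $g$ has degree at most $(\frac12+\gamma)ki$. It also vanishes on $P$. Let $A_j$ be the projection of the support of $g$ on the free group $j$, so that $g$ is supported in $\prod_jA_j$. The line does not fail, so $|A_j|>q$ for some $j$. Fixing group $j$ to the values in $A_j$ gives more than $q$ disjoint sections with $i-1$ free groups, and $f$ is nonzero on each of them. This completes the induction.

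Taking $i=\tau$, the restriction of $f$ to the line is either zero or of weight at least $q^{(1-\gamma)\tau}=M^{(1-3\gamma)(1-\gamma)}\geq M^{1-4\gamma}$. So the line is not light.

(iii) A line has at most $(2^k+1)^\tau\leq M^2$ sections. A large section has $j$ free variables, where $\gamma m\leq j\leq m$. A polynomial $g$ as in the definition has weight $w\leq q^{|J|}=2^{(1-3\gamma)j}$, and also
$$w\geq2^{(\frac12-\gamma)j}\geq2^{\gamma m/4}\geq2^\tau\geq n^2.$$
We have $\gamma^2j/2\geq\gamma^3m/2=\tau/2\geq\log n$. By Lemma \ref{lemCount}, there are at most $2^{3m^2w/n}$ candidates of weight $w$. Each vanishes on $P$ with probability $(1-p)^w$. Since $m^2/n\to0$, the failure probability is at most
$$M^2\sum_{w\geq n^2}\big(2^{3m^2/n}(1-p)\big)^w=2^{-\Omega(n^2)}\leq\frac1{2N}.$$
\end{proof}

The passage from words to lines is the entropy argument for the Loomis-Whitney inequality \cite{LW}.

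\begin{mylem}
\label{lemLight}
For $n$ large enough, if a word $f$ has weight $0<w\leq N^{1-5\gamma}$, then some window has at least $w/M$ lines that are light for $f$.
\end{mylem}
\begin{proof}
Let $U$ be uniform on the support of $f$. Let $U_i$ be its part in window $i$, and let $U_{\sim i}$ be all its other coordinates. The chain rule gives $\sum_{i=1}^hH(U_i|U_{\sim i})\leq H(U)=\log w$. Hence $H(U_{\sim i})\geq(1-1/h)\log w$ for some $i$, and $f$ is nonzero on at least $w^{1-1/h}$ lines of window $i$. Since $n<(h+1)m$ and $m\leq h$, we have $w^{1/h}\leq2M^{1-5\gamma}$. At most $w/M^{1-4\gamma}$ lines of this window carry weight $M^{1-4\gamma}$ or more. The number of light lines is therefore at least
$$\frac wM\Big(\frac{M^{5\gamma}}2-M^{4\gamma}\Big)\geq\frac wM,$$
because $M^\gamma\geq4$.
\end{proof}

\begin{myprop}
\label{propCert}
Fix $0<p<1$. Let $n$ be large enough, let $d$ be an integer with $(\frac12-\gamma)n\leq d\leq n$, and put $\theta=\sigma2^d/(2M)$. There is a deterministic test for sets $P\subset\mathbb F_2^n$ such that:
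\begin{enumerate}
\item[(i)] It uses a table of $o(N)$ bits and $o(N)$ operations, given access to the indicator of $P$.
\item[(ii)] If it accepts $P$, then every nonzero word of $C_{n,d}$ that vanishes on $P$ has weight greater than $N^{1-5\gamma}$.
\item[(iii)] It rejects a $p$-random set with probability at most $n2^{-\theta}$.
\end{enumerate}
\end{myprop}
\begin{proof}
Form a list $\mathcal L$ by keeping each of the $hN/M$ lines independently with probability $\sigma$. Say that $\mathcal L$ \emph{catches} a word $f$ if, in some window, it contains at least $\theta$ lines that are light for $f$.

Let $f\in C_{n,d}$ be nonzero and of weight $w\leq N^{1-5\gamma}$. Then $w\geq2^d$. By Lemma \ref{lemLight} and the Chernoff bound, $f$ is not caught with probability at most $e^{-\sigma w/(8M)}$. By Lemma \ref{lemCount}, the logarithm of the number of such words of weight $w$ is at most $3n^22^{-\gamma^2n/2}w$. Since $\gamma^2n\geq n/\log n$, we have $3n^22^{-\gamma^2n/2}=o(\sigma/M)$. The probability that one of these words is not caught is thus at most
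$$\sum_{w=2^d}^{N}e^{-\sigma w/(16M)}\leq Ne^{-\theta/8}=o(1).$$
By Markov's inequality, $|\mathcal L|\leq2\sigma hN/M$ with probability at least $\frac12$. We fix and store a list that satisfies this size bound and catches all these words.

The test examines every line of $\mathcal L$. It rejects $P$ if, in some window, at least $\theta$ of these lines fail.

By Lemma \ref{lemLine}(i), the cost is $O(hN/M)=o(N)$, and the list takes $O(n|\mathcal L|)=o(N)$ bits. If a nonzero $f\in C_{n,d}$ of weight at most $N^{1-5\gamma}$ vanishes on $P$, then $f$ is caught, and $P$ is rejected by Lemma \ref{lemLine}(ii). Finally, the lines of one window are disjoint, so they fail independently for a $p$-random set. By Lemma \ref{lemLine}(iii), the rejection probability is at most $h\binom N{\lceil\theta\rceil}(2N)^{-\lceil\theta\rceil}\leq n2^{-\theta}$.
\end{proof}

We now turn the certificate into a decoder. The hidden noiseless outputs play the part of a random checksum that the transmitter does not have to send.

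\begin{proof}[Proof of Theorem \ref{mainThe}]
Write $I_0=I_0(W)$ and $W=I_0\cdot\BSC(0)+(1-I_0)\cdot V$, where all outputs of $V$ are noisy. For $0<\eta<1$, put
$$p=(1-\eta)I_0,\qquad W'=p\cdot\BSC(0)+(1-p)\cdot V.$$
We have $I(W)Q(a)>R$, and $I(W')\to I(W)$ as $\eta\to0$. Fix $\eta$ and $a'>a$ such that $I(W')Q(a')>R$.

\emph{The code.} Take
$$\mathcal I=\{s:\ Z((W')^s)\leq\xi_n(a')\ \text{and}\ g_s\text{ is balanced}\}.$$
By \eqref{eqRate} and Lemma \ref{lemBalanced}, the rate exceeds $R$ for large $n$. By \eqref{eqZ}, there is an integer $d=\nu_n(a')-O(1)$ such that $|s|\geq d$ for all $s\in\mathcal I$. So the code is contained in $C_{n,d}$, and Proposition \ref{propCert} applies with $\log\theta=\nu_n(a')-o(\sqrt n)$.

\emph{The decoder.} We first allow private randomness, consisting of an $\eta$-random set $S$ and independent symbols $e_z$ of law $V(\cdot|0)$. Let $X$ be the transmitted codeword and $Y$ the received word. Let $P$ be the set of positions where $Y$ is noiseless. The receiver knows $P$ and the bits $X_z$ for $z\in P$. It proceeds as follows.
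\begin{enumerate}
\item Put $Y'_z=e_z\oplus X_z$ for $z\in P\cap S$, and $Y'_z=Y_z$ elsewhere. The set of noiseless positions of $Y'$ is $P'=P\setminus S$.
\item Apply the test of Proposition \ref{propCert} to $P'$. Erase if it rejects.
\item Run the SC decoder for $W'$ on $Y'$, deciding $0$ on ties and on undefined ratios. Re-encode its estimate to get a codeword $\hat X$.
\item Output the estimate if $\hat X_z=X_z$ for all $z\in P$. Erase otherwise.
\end{enumerate}
Step 3 takes $O(N\log N)$ operations and the other steps take $O(N)$.

\emph{Erasures.} The channel from $X$ to $Y'$ is the memoryless channel $W'$, and $P'$ is $p$-random. An erasure requires a rejection in Step 2 or an error in Step 3. Hence, for large $n$,
$$p_{er}\leq n2^{-\theta}+N\xi_n(a')\leq\tfrac13\xi_n(a).$$

\emph{Undetected errors.} A position outside $P'$ is either in $P\cap S$ or outside $P$. In both cases $Y'_z$ has law $V(\cdot|X_z)$. Conditionally on $(X,Y')$, the positions outside $P'$ therefore belong to $P$ independently, each with probability
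$$\rho=\frac{\eta I_0}{1-p}>0.$$
The pair $(X,Y')$ determines $P'$, the outcome of Step 2, and the word $E=\hat X+X\in C_{n,d}$. An undetected error requires that $P'$ is accepted, that $E\neq0$, and that $E$ vanishes on $P'$. In that case $E$ has weight greater than $N^{1-5\gamma}$, by Proposition \ref{propCert}(ii). To pass Step 4, the support of $E$ must also avoid $P$. It follows that
$$p_{ue}\leq(1-\rho)^{N^{1-5\gamma}}\leq\tfrac13\,2^{-N^{1-6\gamma}}$$
for large $n$, since $N^\gamma\to\infty$.

\emph{Removing the randomness.} Both bounds are averages over $S$ and $(e_z)$. By Markov's inequality, some realization exceeds neither average by more than a factor of 3. We store it in a table of $O(N)$ bits. Finally, $6\sqrt[3]3<9$, so $6\gamma\leq9/\sqrt[3]{\log n}$ for large $n$.
\end{proof}

\begin{myrem}
Standard arguments show that the exponents $\frac12$ and $1$ in Theorem \ref{mainThe} are optimal for GP codes of rate $R>I_0(W)$ under any decoder, and that the assumption $I_0(W)>0$ is needed. A GP code of fixed positive rate has a generator of weight at most $N^{1/2+o(1)}$, so $p_{er}+p_{ue}\geq2^{-N^{1/2+o(1)}}$ by \cite[Lemma 8]{HasUrb}. Next, suppose that with probability $1-o(1)$ some nonzero difference $g$ of codewords, of weight at most $w$, vanishes on the noiseless positions. Comparing the decoded word $x$ with $x+g$ by \eqref{eqDelta} gives $p_{ue}\geq\delta^w(1-p_{er}-p_{ue}-o(1))$. If $R>I_0(W)$, a dimension count allows $w=N$. If $I_0(W)=0$, we may take $w=N^{1/2+o(1)}$.
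\end{myrem}

\section{Erasure schemes using likelihood ratios}

We now determine what can be achieved when the decision to erase depends only on the LLRs of the SC decoder.

\begin{mythe}
\label{scThe}
Let $W$ be a finite-output BMS channel with $0<I(W)<1$. Let $a\leq b$ be real numbers, and let $R^*(a,b)$ be given by \eqref{eqRegion}.
\begin{itemize}
\item If $R<R^*(a,b)$, then for every $n$ large enough some GP code of rate at least $R$ has an SCE decoder with $p_{er}\leq\xi_n(a)$ and $p_{ue}\leq\xi_n(b)$.
\item If $R>R^*(a,b)$, then for every $n$ large enough no GP code of rate at least $R$ has an LLR-based decoder that meets both bounds.
\end{itemize}
\end{mythe}

By \cite[Corollary 1]{Nasser}, $I_0(W^-)=I_0(W)^2$ and $I_0(W^+)=2I_0(W)-I_0(W)^2$. In other words,
\begin{equation}
1-I_0(W^s)=Z\big(\BEC(1-I_0(W))^s\big).
\label{eqBEC}
\end{equation}
Define
$$\mathcal G_n=\{s:\ Z(W^s)\leq\tfrac12\},\qquad\mathcal N_n=\{s:\ I_0(W^s)\geq\tfrac12\}.$$
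Since $Z(W^s)\leq1-I_0(W^s)$, we have $\mathcal N_n\subset\mathcal G_n$. The following lemma uses the asymptotic independence that underlies \cite{HasUrb}.

\begin{mylem}
\label{lemCLT}
Let $c$ be real and $\nu=\nu_n(c)+o(\sqrt n)$. The fraction of all indices that lie in $\mathcal N_n$ and satisfy $|s|\geq\nu$ tends to $I_0(W)Q(c)$. With $\mathcal G_n\setminus\mathcal N_n$ in place of $\mathcal N_n$, the limit is $(I(W)-I_0(W))Q(c)$.
\end{mylem}
\begin{proof}
Let the signs be independent and uniform. By polarization \cite{Arikan} and \eqref{eqBEC}, the indicators of $\mathcal G_n$ and $\mathcal N_n$ converge almost surely, and their limits have means $I(W)$ and $I_0(W)$. For a large fixed $n_0$ and all $n\geq n_0$, they therefore agree with the indicators at time $n_0$, except with arbitrarily small probability. Given the first $n_0$ signs, the probability of $|s|\geq\nu$ tends to $Q(c)$ by the central limit theorem. Let $n\to\infty$ and then $n_0\to\infty$.
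\end{proof}

\begin{myprop}
\label{propAch}
Every rate $R<R^*(a,b)$ is attained, for large $n$, by a GP code and an SCE decoder with $p_{er}\leq\xi_n(a)$ and $p_{ue}\leq\xi_n(b)$.
\end{myprop}
\begin{proof}
Choose $a'>a$ and $b'>b$ with $a'\leq b'$ and $R^*(a',b')>R$. Let $\mathcal I=\mathcal A\cup\mathcal B$, where
$$\mathcal A=\{s:\ 1-I_0(W^s)\leq\xi_n(a')\},\qquad\mathcal B=\{s:\ Z(W^s)\leq\xi_n(b')\}.$$
By \eqref{eqRate} and \eqref{eqBEC}, the densities of these sets tend to $I_0(W)Q(a')$ and $I(W)Q(b')$. (If $I_0(W)=0$, then $\mathcal A$ is empty.) By \eqref{eqZ}, every $s\in\mathcal A\cap\mathcal B$ satisfies $|s|\geq\nu_n(b')-O(1)$, and it lies in $\mathcal N_n$. Lemma \ref{lemCLT} bounds the density of the intersection by $I_0(W)Q(b')+o(1)$. The rate is thus at least $R^*(a',b')-o(1)$.

Take $T_s=0$ on $\mathcal B$ and $T_s=\infty$ on $\mathcal A\setminus\mathcal B$. The first bit that is not decoded correctly is either a wrong decision in $\mathcal B$ or an erasure in $\mathcal A\setminus\mathcal B$. Therefore $p_{ue}\leq N\xi_n(b')\leq\xi_n(b)$ and $p_{er}\leq N\xi_n(a')+N\xi_n(b')\leq\xi_n(a)$ for large $n$.
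\end{proof}

For the converse, a lower bound on the probability of one wrong decision is not enough, because the decoder may still erase at a later bit. The last step of the proof of \cite[Proposition 3]{Nasser} does not address this possibility. The next lemma does. It uses the symmetry of the SC recursion, which has also been exploited in automorphism ensemble decoding \cite{Geiselhart}.

\begin{mylem}
\label{lemOrbit}
For every LLR-based decoder of a GP code and every $s\in\mathcal I$,
$$p_{ue}\geq\Big(\frac\delta N\Big)^{2^{|s|}}\big(1-p_{er}-p_{ue}-I_0(W^s)\big).$$
\end{mylem}
\begin{proof}
Let $\Omega$ be the set of received words $y$ with $W(y|0)>0$. For $y\in\Omega$ and an index $r$, let $L_r(y)\in(-\infty,\infty]$ be the LLR in favor of $u_r=0$ when all earlier bits are $0$. If $y^0$ and $y^1$ are the halves of $y$ on $z_n=0$ and $z_n=1$, the SC recursion reads
\begin{equation}
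L_{r-}(y)=L_r(y^0)\boxplus L_r(y^1),\qquad L_{r+}(y)=L_r(y^0)+L_r(y^1),
\label{eqRec}
\end{equation}
where $\alpha\boxplus\beta=\log\frac{1+2^{\alpha+\beta}}{2^\alpha+2^\beta}$, extended by continuity.

Let $\chi(\ell)$ be $1$, $\frac12$ or $0$ when $\ell$ is positive, zero or negative, and put
$$\Psi(y)=\psi\big((L_r(y))_r\big)\prod_{r\in\mathcal I}\chi(L_r(y)).$$
By the symmetry of $W$, for every codeword $x$ and every $y\in\Omega$, the decoder outputs $x$ on input $y\oplus x$ with probability $\Psi(y)$. Considering the events that it outputs $X$ and $X+g_s$ when $X$ is sent, we get
\begin{equation}
1-p_{er}-p_{ue}=\sum_{y\in\Omega}W(y|0)\Psi(y),\qquad p_{ue}\geq\sum_{y\in\Omega}W(y|g_s)\Psi(y).
\label{eqPsi}
\end{equation}

Define a group $\Gamma_n$ of coordinate permutations recursively. The group $\Gamma_0$ is trivial, and $\Gamma_n$ is generated by the exchange of the two halves and by $\Gamma_{n-1}$ acting on each half separately. Both operations in \eqref{eqRec} are commutative, so every $L_r$ is invariant under $\Gamma_n$. So are $\Psi$ and $\Omega$. The last sum in \eqref{eqPsi} is therefore unchanged when $g_s$ is replaced by any word of its orbit $\mathcal O_s$, whether or not that word is in the code.

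The orbits satisfy
$$\mathcal O_{r-}=\{(g,0),(0,g):\ g\in\mathcal O_r\},\qquad\mathcal O_{r+}=\{(g,g'):\ g,g'\in\mathcal O_r\}.$$
Now $\alpha\boxplus\beta$ is finite exactly when at least one argument is finite, and $\alpha+\beta$ is finite exactly when both are. By induction, if $L_s(y)<\infty$, then some $g\in\mathcal O_s$ is supported on noisy positions of $y$. This word has weight $w=2^{|s|}$, so $W(y|g)\geq\delta^wW(y|0)$ by \eqref{eqDelta}. Also $|\mathcal O_s|\leq N^w$. Averaging over the orbit gives
$$p_{ue}\geq\frac1{|\mathcal O_s|}\sum_{y\in\Omega}\Psi(y)\sum_{g\in\mathcal O_s}W(y|g)\geq\Big(\frac\delta N\Big)^w\sum_{y\in\Omega:\,L_s(y)<\infty}W(y|0)\Psi(y).$$
Under $W(\cdot|0)$, the event $L_s(y)=\infty$ has probability $I_0(W^s)$. The lemma now follows from \eqref{eqPsi} and $\Psi\leq1$.
\end{proof}

\begin{myprop}
\label{propConv}
If a GP code has an LLR-based decoder with $p_{er}\leq\xi_n(a)$ and $p_{ue}\leq\xi_n(b)$, then its rate is at most $R^*(a,b)+o(1)$, uniformly in the code and the decoder.
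\end{myprop}
\begin{proof}
The decoder can be right only if the SC estimate is right, so $P_{\mathrm{SC}}\leq2\xi_n(a)$. By \eqref{eqSC}, every $s\in\mathcal I$ has $Z(W^s)\leq\sqrt{8\xi_n(a)}$. For large $n$ this gives $\mathcal I\subset\mathcal G_n$. By \eqref{eqZ}, it also gives
$$|s|\geq\nu_n(a)-O(1)\quad\text{for all }s\in\mathcal I.$$
For $s\in\mathcal I\setminus\mathcal N_n$, Lemma \ref{lemOrbit} gives $\xi_n(b)\geq\frac14(\delta/N)^{2^{|s|}}$, and hence
$$|s|\geq\nu_n(b)-O(\log n).$$
By Lemma \ref{lemCLT}, the density of $\mathcal I\cap\mathcal N_n$ is at most $I_0(W)Q(a)+o(1)$, and that of $\mathcal I\setminus\mathcal N_n$ is at most $(I(W)-I_0(W))Q(b)+o(1)$.
\end{proof}

Propositions \ref{propAch} and \ref{propConv} together prove Theorem \ref{scThe}.

\section{Discussion}

Let $0<I_0(W)<R<I(W)$. Theorem \ref{scThe} shows how little an LLR-based decoder gains by erasing. As $a$ decreases from $Q^{-1}(R/I(W))$ to $-\infty$, the best $b$ increases only
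$$\text{from}\quad Q^{-1}\Big(\frac R{I(W)}\Big)\quad\text{to}\quad Q^{-1}\Big(\frac{R-I_0(W)}{I(W)-I_0(W)}\Big).$$
The decoder of Theorem \ref{mainThe} has the same order of complexity and allows every $a<Q^{-1}(R/I(W))$, yet it raises $\log\log(1/p_{ue})$ from $n/2+O(\sqrt n)$ to $n-o(n)$.

Theorem \ref{mainThe} is asymptotic, and our parameters require blocklengths far beyond practical ones. Its tables come from the probabilistic method, although the list $\mathcal L$ can be avoided by testing all lines, at a cost of $N^{1+o(1)}$ operations. The certificate also needs the unbalanced monomials to be frozen. We do not know whether a polynomial-time decoder can do as well for Reed-Muller codes, or for Ar{\i}kan's information set with no further frozen bits.

\end{document}
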